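# The Two Discounts in Adversarial Counterfactual Learning and the Optimal Last-Iterate Rate of Descent-Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial counterfactual learning trains a candidate recommender against an exposure model by alternating gradient steps, and divides each learning rate by its own discount after every round. With nonnegative learning rates, the pair of models is known not to converge even on a bilinear game. We ask what the two discounts do for the candidate alone. For convex-concave games with a saddle point and linearly growing stochastic subgradients, we show that they damp the candidate's oscillation by the fourth root of the change in the learning-rate ratio. No smoothness, curvature or bound on the adversary is needed, and the last candidate has error $\tilde O(T^{-1/6})$ after $T$ rounds. We then prove that no deterministic schedule of rates in $[0,1]$ does better, up to a factor $\sqrt{\log T}$. On bilinear games the optimal exponent is $1/4$, and geometric discounts attain it too. Equal discounts fail regardless of the initial rates.

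## 1 Introduction

The feedback in a recommender system depends on an exposure mechanism that the learner rarely observes. Xu, Ruan, Korpeoglu, Kumar and Achan [1] therefore train the candidate model $f_\theta$ against a second model $g_\psi$ that supplies unfavorable propensity weights. Their Algorithm 1 takes a descent step in $\theta$ and an ascent step in $\psi$, and then divides the two learning rates by separate *discounts* $d_\theta$ and $d_\psi$. They stress that recovering the exposure model is not the goal, and they leave the training dynamics for future study.

Two difficulties stand in the way of an analysis. Firstly, the timescale-separation argument [2] invoked in [1] excludes degenerate games. If the objective has no curvature in $\psi$, the adversary may have no best response to track. Secondly, such games are the standard counterexamples for gradient descent ascent (GDA). On $\ell=\theta\psi$, no schedule of nonnegative rates brings the pair to the saddle point from every start [3].

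However, only the candidate is deployed. This suggests the question: *can the two discounts make the last candidate accurate while the adversary diverges, and could any other schedule do better?* We answer both parts for convex-concave games.

- We show that separating the initial learning rates gives no guarantee when the discounts are equal.
- We construct a potential function that contracts when $d_\theta>d_\psi$. It gives the last-iterate rate $\tilde O(T^{-1/6})$, and $\tilde O(T^{-1/4})$ on bilinear games.
- We prove matching lower bounds for every deterministic schedule in $[0,1]$, monotone or not.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\Pi$ for the projection. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\Theta,\Psi$ be closed convex subsets of Euclidean spaces, possibly unbounded. Let $\ell$ be continuous on $\Theta\times\Psi$, convex in $\theta$ and concave in $\psi$, with a saddle point. After a translation that the algorithm does not need to know, $\ell(0,\psi)\le0\le\ell(\theta,0)$.

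**The training procedure.** At any point $(\theta,\psi)$, a fresh minibatch returns random vectors $p,q$. Their means are a subgradient in $\theta$ and a supergradient in $\psi$. Training runs
$$\theta_{t+1}=\Pi_\Theta(\theta_t-a_tp_t),\qquad \psi_{t+1}=\Pi_\Psi(\psi_t+b_tq_t),\tag{1}$$
where $p_t$ is drawn at $(\theta_t,\psi_t)$ and $q_t$ at $(\theta_{t+1},\psi_t)$. The *discounted schedule* of [1] is
$$a_t=r_\theta d_\theta^{-t},\qquad b_t=r_\psi d_\psi^{-t}.$$
We call an instance *admissible* if
$$|\theta_0|,|\psi_0|\le1,\qquad \mathbb E|p|^2,\ \mathbb E|q|^2\le2\big(1+|\theta|^2+|\psi|^2\big).\tag{2}$$
This is the classical linear-growth condition of stochastic approximation [4], and other constants reduce to it by rescaling. An instance is *bilinear* if it is unconstrained and $\ell=\langle\psi,M\theta\rangle$.

For an example, let $\psi_j\ge1$ be the inverse propensity of the user-item pair $j$, as in the dual formulation of [1], and take
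$$\ell(\theta,\psi)=\frac1{|\mathcal D|}\sum_{j\in\mathcal D}\psi_j\,\delta\big(y_j,f_\theta(j)\big)-\alpha\,\mathrm{Reg}(\psi).\tag{3}$$
Suppose that $f_\theta$ is linear in $\theta$, that $\delta$ and $\mathrm{Reg}$ are convex and Lipschitz, and that a saddle point exists. Then (3) is admissible after rescaling. The propensities need not be bounded away from zero.

**The error of the candidate.** Since $\sup_\psi\ell(\theta,\psi)$ can be infinite, we use the restricted worst-case excess loss
$$\mathrm{Err}(\theta)=\max\{\ell(\theta,v):v\in\Psi,\ |v|\le1\}\ge0 .$$
Concavity and $\ell(\theta,0)\ge0$ give
$$\nu\,\ell(\theta,v)\le\ell(\theta,\nu v),\qquad 0\le\nu\le1.\tag{4}$$
So an adversary within distance $R\ge1$ of the saddle point gains at most $R\,\mathrm{Err}(\theta)$. In particular, $\mathrm{Err}(\theta)=0$ exactly when $\theta$ is a minimax solution.

**Separating the initial rates.** Making one player much faster than the other is not sufficient.

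**Claim 1.** *Let $a_t,b_t\in(0,1]$ be nonincreasing with a constant ratio, as happens when $d_\theta=d_\psi$. For every $T$ there is $\sigma\in(0,1]$ such that the run on $\ell=\sigma\theta\psi$ from $(1,0)$, with exact gradients, has $\mathrm{Err}(\theta_T)\ge c$.*

The proof is in Appendix A.1. The constant does not depend on the ratio, so the ratio has to change during training.

## 3 Method

Consider the discounted schedule with $d_\theta>d_\psi\ge1$, and let $\varepsilon_t=a_t/b_t$. We start with a heuristic. On $\ell=\theta\psi$, the iterates follow the ellipse $\theta^2+\varepsilon_t\psi^2=\text{const}$. When $\varepsilon_t$ changes slowly, the area of the ellipse is an adiabatic invariant [5]. Its $\theta$-axis therefore shrinks like $\varepsilon_t^{1/4}$, while its $\psi$-axis grows like $\varepsilon_t^{-1/4}$.

A general game has no such ellipse, but the same law can be certified. Put
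$$\kappa=(d_\psi/d_\theta)^{1/4},\qquad \lambda=1-\kappa,\qquad \nu=(d_\theta d_\psi)^{-1/2},\qquad \gamma=\frac{1-\nu}{\kappa\nu\lambda}.$$
For the analysis only, define the moving average $\bar\theta_0=0$, $\bar\theta_{t+1}=\kappa\bar\theta_t+\lambda\theta_{t+1}$. Our potential is $W_t=\max_{v\in\Psi}W_t(v)$, where
$$W_t(v)=\frac12|\theta_t-\bar\theta_t|^2+\frac{a_t}{\lambda}\ell(\bar\theta_t,v)+\frac{\varepsilon_t}{2}\Big(\kappa^{-2}|\psi_t-v|^2-\gamma|v|^2\Big).\tag{5}$$

**Claim 2.** *Suppose that $0<r_\theta\le r_\psi\le T^{-1/2}$ and $1\le d_\psi<d_\theta\le\exp(T^{-1/2})$. On every admissible instance, $\mathbb EW_t\le C\kappa^{2t}$ for all $t\le T$.*

The proof is in Appendix A.2. It averages the candidate's comparator forward in time and the adversary's comparator backward in time. With the fourth root as the averaging weight, the quadratic terms of the two players contract by the same factor.

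### 3.1 Theoretical property

The potential controls both the error of $\bar\theta_t$ and its distance to the actual candidate.

**Theorem 1.** *Under the conditions of Claim 2, for all $t\le T$,*
$$\mathbb E\,\mathrm{Err}(\theta_t)\le C\Big[\Big(\frac{d_\psi}{d_\theta}\Big)^{t/4}+\frac{\log d_\theta}{r_\theta}\,(d_\theta d_\psi)^{t/2}\Big].$$

The first term is the remaining oscillation, which depends on the quotient of the discounts. The second is the cost of slowing down, which grows with their product. The proof is in Appendix A.3.

The pair itself cannot converge. On $\ell=\theta\psi$ with exact gradients, the map $(\theta_0,\psi_0)\mapsto(\theta_T,\psi_T)$ has determinant one. If $|\theta_T|\le\omega$ from both starts $(1,0)$ and $(0,1)$, then $|\psi_T|\ge1/(2\omega)$ from one of them.

### 3.2 Practical implementations

Balancing the two effects gives an explicit tuning, also proved in Appendix A.3.

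**Corollary 1.** *Let $T\ge C$, and take $r_\theta=r_\psi=T^{-1/2}$, $d_\psi=2^{1/T}$ and $d_\theta=d_\psi\,\omega^{-4/T}$. Then $\mathbb E\,\mathrm{Err}(\theta_t)\le C\omega$ for every $t\ge T$ in each of the following cases:*

1. *the instance is admissible and $\omega=(\log^2T/T)^{1/6}$;*
2. *the instance is admissible and bilinear, and $\omega=(\log^2T/T)^{1/4}$.*

Thus the initial rates may be equal, and their ratio should fall to the fourth power of the target accuracy. Training past round $T$ does not spoil the guarantee.

### 3.3 Optimality among all schedules

We now allow arbitrary deterministic rates $a_t,b_t\in[0,1]$ for $0\le t<T$. This covers polynomial decay, warm-up and cyclic schedules. Since rates may be zero, it also covers several ascent steps per descent step. Let $\rho_k=\sum_{k\le t<T}a_t$. The basic obstruction is deterministic, and depends on the total of the adversary's rates while the candidate is still moving.

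**Claim 3.** *Let $T\ge C$, let $m$ be the first index with $\rho_m\le T^{-2}$, and let $B\ge\max\{\sqrt T,\sum_{t<m}b_t\}$. With exact subgradients, some admissible instance has $\mathrm{Err}(\theta_T)\ge cB^{-1/3}$, and some admissible bilinear instance has $\mathrm{Err}(\theta_T)\ge cB^{-1/2}$.*

The first instance is a bilinear game plus a single hinge loss in $\theta$. We superpose many oscillating coordinates so that the hinge stays inactive until the candidate has too little learning rate left to respond. The construction is in Appendix A.4.

Minibatch noise prevents $B$ from being much larger than $\sqrt T$. This gives our second main result, proved in Appendix A.5.

**Theorem 2.** *For $T\ge C$ and every deterministic schedule in $[0,1]$, some admissible instance has*
$$\mathbb E\,\mathrm{Err}(\theta_T)\ge c\,(T\log T)^{-1/6},$$
*and some admissible bilinear instance has $\mathbb E\,\mathrm{Err}(\theta_T)\ge c\,(T\log T)^{-1/4}$.*

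By Corollary 1, choosing all $2T$ rates freely improves on the discounted schedule by at most $O(\sqrt{\log T})$ over the admissible instances. It also follows that neither exponent in Theorem 1 can be improved while the other is kept.

## 4 Relation to other work

Two-timescale stochastic approximation [6, 7] assumes bounded iterates and a stable response of the fast player. The use of a vanishing rate ratio for saddle points goes back at least to Nurminskii and Verchenko [8]. The closest finite-time analysis is by Lin, Jin and Jordan [9]. It allows nonconvexity in $\theta$, but requires a bounded adversary and returns a random iterate. Last-iterate convergence of one player is known under strict convexity [10], and for bilinear games on polytopes after perturbing that player's payoff [11]. Here the payoff is unmodified and the adversary may diverge.

Shugart and Altschuler [3] prove that negative rates are necessary for the pair to converge. They use them to obtain best-iterate guarantees on smooth convex-concave games with exact gradients. Our results show that positive, decreasing rates suffice for one player, even with noise and without smoothness, and they determine the cost. Averaged iterates attain the faster rate $T^{-1/2}$ under bounded gradients [12], and under linear growth with an anchoring term [13]. We are not aware of an earlier last-iterate rate for (1) in the generality of (2), or of a matching lower bound over all schedules.

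Several tools are borrowed. The conserved quadratic form in Appendix A.1 is from [14]. Comparing the last iterate with earlier iterates, or with a moving average, comes from convex minimization [15, 16], where geometric decay is also known to help [17]. The normalizing polynomial in Appendix A.4 is a Hermite–Biehler function, as in de Branges' theory [18].

## 5 Conclusion

On convex-concave games, unequal discounts make the last candidate of alternating GDA accurate even when the adversary diverges. The rate is $T^{-1/6}$ in general and $T^{-1/4}$ on bilinear games, and both are optimal among all schedules in $[0,1]$ up to logarithms.

**Scope and limitation.** The results are theoretical, and they do not cover the nonconvex models or the Adam optimizer used in the experiments of [1]. The lower bounds concern the iteration (1) with rates fixed in advance. The hard games need not have the form (3), and their dimension may depend on $T$ and the schedule. Theorem 2 uses noise that grows with $|\psi|$, so faster rates may be possible under bounded noise, although Claim 3 still applies there.

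## Broader Impact

The learned exposure model is reused in [1] for offline evaluation. Our analysis shows that an accurate candidate can coexist with an adversary far from equilibrium, so the learned weights should be validated separately before such use.

## References

[1] D. Xu, C. Ruan, E. Korpeoglu, S. Kumar, K. Achan. Adversarial counterfactual learning and evaluation for recommender system. *NeurIPS*, 2020.

[2] C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[3] H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

[4] E. G. Gladyshev. On stochastic approximation. *Theory Probab. Appl.*, 1965.

[5] V. I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, 1989.

[6] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

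[7] M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

[8] E. A. Nurminskii, P. I. Verchenko. Convergence of algorithms for finding saddle points. *Cybernetics*, 1977.

[9] T. Lin, C. Jin, M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974.

[10] E. K. Ryu, K. Yuan, W. Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.

[11] K. Abe, M. Sakamoto, K. Ariu, A. Iwasaki. Asymmetric perturbation in solving bilinear saddle-point optimization. *ICML*, 2026.

[12] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[13] G. Neu, N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024.

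[14] J. P. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

[15] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[16] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[17] R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

[18] L. de Branges. *Hilbert Spaces of Entire Functions*. Prentice-Hall, 1968.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

# Appendix

## A.1 Proof for Claim 1

Let $\tau_t=\sqrt{a_tb_t}$, $x_t=\theta_t$ and $y_t=\sqrt{a_0/b_0}\,\psi_t$. Then
$$x_{t+1}=x_t-\sigma\tau_ty_t,\qquad y_{t+1}=y_t+\sigma\tau_tx_{t+1}.$$
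Direct substitution shows that round $t$ preserves $U_t(x,y)=x^2+y^2-\sigma\tau_txy$. Since $U_t\ge|xy|$, we have $|U_{t+1}-U_t|\le(\tau_t-\tau_{t+1})\min(U_t,U_{t+1})$. The differences $\tau_t-\tau_{t+1}$ sum to at most one. Hence $x_t^2+y_t^2$ and $x_{t+1}^2+y_t^2$ stay in $[c,C]$ for all $t$ and all $\sigma\in[0,1]$.

Differentiating the recursion in $\sigma$ gives
$$x_Ty_T'-y_Tx_T'=\sum_{t<T}\tau_t\,(y_t^2+x_{t+1}^2).$$
So the polar angle of $(x_T,y_T)$ has derivative at least $c_0S$, where $S=\sum_{t<T}\tau_t$ and $c_0$ is absolute. If $S\ge2\pi/c_0$, some $\sigma\in[1/2,1]$ has $y_T=0$, and therefore $|x_T|\ge c$. Otherwise $|x_T-1|\le C\sigma S\le1/2$ for a small absolute $\sigma$. In both cases $\mathrm{Err}(\theta_T)=\sigma|x_T|\ge c$. ∎

## A.2 Proof for Claim 2

**One round.** Let $\xi_t,\zeta_t$ be $p_t,q_t$ minus their conditional means, and let $N_t=1+\mathbb E|\theta_t|^2+\mathbb E|\psi_t|^2$. Projections are nonexpansive, so for all $u\in\Theta$ and $v\in\Psi$,
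$$\tfrac12|\theta_{t+1}-u|^2\le\tfrac12|\theta_t-u|^2+a_t\big[\ell(u,\psi_t)-\ell(\theta_t,\psi_t)+\langle\xi_t,u-\theta_t\rangle\big]+\tfrac12a_t^2|p_t|^2,$$
$$\tfrac{\varepsilon_t}2|\psi_{t+1}-v|^2\le\tfrac{\varepsilon_t}2|\psi_t-v|^2+a_t\big[\ell(\theta_{t+1},\psi_t)-\ell(\theta_{t+1},v)+\langle\zeta_t,\psi_t-v\rangle\big]+\tfrac12a_tb_t|q_t|^2.$$
By convexity and (2),
$$\ell(\theta_{t+1},\psi_t)-\ell(\theta_t,\psi_t)\le a_t|p_t|\sqrt{2(1+|\theta_{t+1}|^2+|\psi_t|^2)}.$$
We also have $a_t\le b_t\le1$ and $\mathbb E|\theta_{t+1}|^2\le CN_t$. Adding the two inequalities gives
$$\begin{aligned}&\tfrac12|\theta_{t+1}-u|^2+\tfrac{\varepsilon_t}2|\psi_{t+1}-v|^2+a_t\ell(\theta_{t+1},v)\\&\qquad\le\tfrac12|\theta_t-u|^2+\tfrac{\varepsilon_t}2|\psi_t-v|^2+a_t\ell(u,\psi_t)+n_t(u,v),\end{aligned}\tag{A.1}$$
where
$$n_t(u,v)=a_t\langle\xi_t,u-\theta_t\rangle+a_t\langle\zeta_t,\psi_t-v\rangle+R_t .$$
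The remainder $R_t$ does not depend on $(u,v)$, and $\mathbb ER_t\le Ca_tb_tN_t$.

Take $u=v=0$ and let $V_t=\mathbb E(|\theta_t|^2+\varepsilon_t|\psi_t|^2)$. Since $\varepsilon_{t+1}\le\varepsilon_t\le1$ and $a_tb_t=\varepsilon_tb_t^2$, we get $V_{t+1}\le V_t+Cb_t^2(1+V_t)$. Therefore
$$\mathbb E|\theta_t|^2\le C\quad\text{as long as }\textstyle\sum_{r<t}b_r^2\le2.\tag{A.2}$$

**Properties of the potential.** From $\nu=\kappa^2/d_\psi\le\kappa^2$ we get $\gamma\kappa^2\ge(1+\kappa)/\kappa\ge2$. So $W_t(\cdot)$ is strongly concave with modulus at least $\varepsilon_t\kappa^{-2}$, and its maximum is attained. Taking $v=0$ gives
$$W_t\ge\tfrac12|\theta_t-\bar\theta_t|^2+\tfrac{\varepsilon_t}2|\psi_t|^2.\tag{A.3}$$
Since $\ell(0,v)\le0$ and $|\psi_0-v|^2-2|v|^2\le2|\psi_0|^2$, we have $W_0\le C$. The definitions also give
$$\lambda\le\log d_\theta,\qquad\gamma\lambda\le C\log d_\theta.\tag{A.4}$$

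**Contraction.** We have $\theta_{t+1}-\bar\theta_{t+1}=\kappa(\theta_{t+1}-\bar\theta_t)$, $a_{t+1}=\kappa^2\nu a_t$ and $\varepsilon_{t+1}=\kappa^4\varepsilon_t$. Hence
$$\kappa^{-2}W_{t+1}(v)=\tfrac12|\theta_{t+1}-\bar\theta_t|^2+\frac{\nu a_t}\lambda\ell(\bar\theta_{t+1},v)+\frac{\varepsilon_t}2\big(|\psi_{t+1}-v|^2-\gamma\kappa^2|v|^2\big).$$
By (4) and convexity,
$$\nu\ell(\bar\theta_{t+1},v)\le\lambda\ell(\theta_{t+1},\nu v)+\kappa\ell(\bar\theta_t,\nu v).$$
Let $v'=\kappa\nu v+\lambda\psi_t\in\Psi$. Then $\psi_t-v'=\kappa(\psi_t-\nu v)$, and concavity gives
$$\kappa\ell(\bar\theta_t,\nu v)+\lambda\ell(\bar\theta_t,\psi_t)\le\ell(\bar\theta_t,v').$$
Combining these with (A.1) at the comparators $(\bar\theta_t,\nu v)$, we obtain
$$\kappa^{-2}W_{t+1}(v)\le W_t(v')+\tfrac{\varepsilon_t}2\Delta+n_t(\bar\theta_t,\nu v),\tag{A.5}$$
where
$$\begin{aligned}\Delta&=\gamma|v'|^2-\gamma\kappa^2|v|^2+|\psi_{t+1}-v|^2-|\psi_{t+1}-\nu v|^2\\&=\gamma\lambda^2|\psi_t|^2-2(1-\nu)\langle\psi_{t+1}-\psi_t,v\rangle-(1-\nu^2)(\gamma\kappa^2-1)|v|^2\\&\le\gamma\lambda^2|\psi_t|^2+b_t^2|q_t|^2 .\end{aligned}$$
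The second line uses $\gamma\kappa\nu\lambda=1-\nu$. The third uses Young's inequality and $\gamma\kappa^2\ge2$.

**Noise.** Take $v$ to be the maximizer of $W_{t+1}(\cdot)$. Let $\hat v$ be the maximizer when $\psi_{t+1}$ is replaced by $\psi_t$. Up to a constant, this replacement changes only the linear term $-\varepsilon_{t+1}\kappa^{-2}\langle\psi_{t+1},v\rangle$. Strong concavity therefore gives
$$|v-\hat v|\le|\psi_{t+1}-\psi_t|\le b_t|q_t|.$$
The point $\hat v$ is determined before $q_t$ is drawn. It is square integrable, since strong concavity and (2) bound it linearly in $1+|\bar\theta_{t+1}|+|\psi_t|$. Thus $\mathbb E\langle\zeta_t,\psi_t-\nu\hat v\rangle=0$, and likewise $\mathbb E\langle\xi_t,\bar\theta_t-\theta_t\rangle=0$. It follows that $\mathbb En_t(\bar\theta_t,\nu v)\le Ca_tb_tN_t$.

By (A.2) and (A.3), $a_tb_tN_t\le Cb_t^2(\kappa^{4t}+\mathbb EW_t)$. With $\mathcal W_t=\kappa^{-2t}\mathbb EW_t$, inequality (A.5) now gives
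$$\mathcal W_{t+1}\le(1+\gamma\lambda^2+Cb_t^2)\,\mathcal W_t+Cb_t^2.\tag{A.6}$$
Since $\gamma\lambda^2\le C/T$ by (A.4), and $b_t^2\le1/T$, we conclude that $\mathcal W_t\le C$ for $t\le T$. ∎

## A.3 Proof for Theorem 1 and Corollary 1

Restricting (5) to $|v|\le1$ gives
$$\mathrm{Err}(\bar\theta_t)\le\frac{\lambda W_t}{a_t}+\frac{\gamma\lambda}{2b_t}.$$
We have $\kappa^{2t}/a_t=\nu^{-t}/r_\theta$ and $1/b_t\le\nu^{-t}/r_\theta$. So Claim 2 and (A.4) yield
$$\mathbb E\,\mathrm{Err}(\bar\theta_t)\le C\nu^{-t}(\log d_\theta)/r_\theta .\tag{A.7}$$
Convexity and (2) imply $\mathrm{Err}(\theta)\le\mathrm{Err}(u)+\sqrt{2(2+|\theta|^2)}\,|\theta-u|$. By (A.2) and Cauchy–Schwarz, for any random $u\in\Theta$,
$$\mathbb E\,\mathrm{Err}(\theta_t)\le\mathbb E\,\mathrm{Err}(u)+C\big(\mathbb E|\theta_t-u|^2\big)^{1/2}.\tag{A.8}$$
Taking $u=\bar\theta_t$ and using (A.3) proves Theorem 1.

For the corollary, the conditions of Claim 2 hold for large $T$, with $\kappa^T=\omega$ and $\log d_\theta\le C(\log T)/T$. In the first case, (A.7) gives
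$$\mathbb E\,\mathrm{Err}(\bar\theta_T)\le C\omega^{-2}T^{-1/2}\log T=C\omega.$$
In the bilinear case, $\mathrm{Err}(\theta)=|M\theta|$. Dropping the nonnegative terms in (5) and maximizing over all $v$ gives $W_T\ge a_Tb_T|M\bar\theta_T|^2/(2\gamma\lambda^2)$. Since $a_Tb_T=\omega^4/(4T)$, we get
$$\mathbb E|M\bar\theta_T|^2\le C\omega^{-2}T^{-1}\log^2T=C\omega^2.$$

It remains to treat all $t\ge T$. Here $\sum_{t\ge0}b_t^2\le2$, so (A.2) and (A.6) hold for every $t$. For large $T$ we have $\gamma\lambda^2\le\lambda$, and $(1+\lambda)\kappa\le1$. Hence $\mathbb EW_t\le C\omega^2\kappa^{t-T}$ for $t\ge T$. Now
$$|\bar\theta_{t+1}-\bar\theta_t|=(\lambda/\kappa)\,|\theta_{t+1}-\bar\theta_{t+1}|.$$
Summing in $L^2$ and using (A.3), we find
$$\big(\mathbb E|\theta_t-\bar\theta_T|^2\big)^{1/2}\le C\omega\Big(1+\frac{\lambda}{1-\sqrt\kappa}\Big)\le C\omega .$$
Apply (A.8) with $u=\bar\theta_T$. ∎

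## A.4 Proof for Claim 3

We use a scale $s$, with $s=1$ for the bilinear bound and $s=B^{-1/3}$ for the general bound.

**Scalar runs.** For $z\in\mathbb C$, define polynomials by
$$X_0=1,\quad Y_0=i,\qquad X_{t+1}=X_t-za_tY_t,\quad Y_{t+1}=Y_t+zb_tX_{t+1}.$$
For real $\sigma$ and complex $\beta$, the pair $(\mathrm{Re}\,\beta X_t(\sigma),\mathrm{Re}\,\beta Y_t(\sigma))$ is a run of (1) on $\ell=\sigma\theta\psi$. For $k<t$,
$$X_t=X_k-zY_k\sum_{r=k}^{t-1}a_r-z^2\sum_{r=k}^{t-2}b_r(a_{r+1}+\dots+a_{t-1})X_{r+1}.\tag{A.9}$$
Let $Q_k=\sum_{k\le r<T}b_r\rho_{r+1}$. The discrete Gronwall inequality gives
$$|X_T|\le\big(|X_k|+|z|\rho_k|Y_k|\big)\exp(|z|^2Q_k).\tag{A.10}$$
By the same argument, adding $1$ to the outcome of a descent step $t\ge k$ changes $X_T$ by a number $\chi_t(z)$ with
$$|\chi_t(z)-1|\le\exp(|z|^2Q_k)-1.\tag{A.11}$$

**The cut time.** Let $F_t=X_t(is)$ and $G_t=Y_t(is)/i$. Both start at $1$ and are nondecreasing, because
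$$F_{t+1}=F_t+sa_tG_t,\qquad G_{t+1}=G_t+sb_tF_{t+1}.$$
By (A.9), for $k<T$,
$$F_T\ge s\rho_kG_k+s^2Q_kF_{k+1}.\tag{A.12}$$

Suppose first that $F_T<8$, so that $s^2Q_0\le8$. On $\ell=(s/5)\theta\psi$, the run from $(1,0)$ ends at $\theta_T=\chi_0(s/5)\ge1/2$, by (A.11). Then $\mathrm{Err}(\theta_T)\ge s/10$, which suffices for either bound.

From now on, assume $F_T\ge8$. Let $k<T$ be the last index with $F_k\le F_T/8$. Since
$$F_T-F_m\le T^{-2}G_T\le T^{-2}(1+T)F_T\le F_T/2,$$
we have $k<m$, and therefore $G_k\le(1+sB)F_k$. Put $\Lambda=F_T/\sqrt{F_kG_k}$. Together with (A.12), this gives
$$s^2Q_k\le8,\qquad s\rho_kG_k\le F_T,\qquad\Lambda^2\ge\frac{F_T}{G_k}\ge\max\Big\{s\rho_k,\frac1{1+sB}\Big\}.\tag{A.13}$$

**Bounds in the upper half-plane.** Let $\mathrm{Im}\,z\ge0$. The recursion gives
$$J:=\mathrm{Im}(\overline{X_k}Y_k)=1+\mathrm{Im}\,z\sum_{r<k}\big(a_r|Y_r|^2+b_r|X_{r+1}|^2\big)\ge1.$$
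The polynomial $P=X_k/F_k-iY_k/G_k$ satisfies $P(is)=2$ and
$$|P|^2=\frac{|X_k|^2}{F_k^2}+\frac{|Y_k|^2}{G_k^2}+\frac{2J}{F_kG_k}.\tag{A.14}$$
In particular $F_T|P|\ge\Lambda$. So $H_t=X_t/(F_TP)$ is holomorphic near the closed upper half-plane. We need three bounds on it.

(i) By (A.10), (A.13) and (A.14),
$$|H_T(z)|\le(1+|z|/s)\exp(8|z|^2/s^2),\qquad H_T(is)=1/2 .$$

(ii) If $t\le k$ and $|\mathrm{Re}\,z|\le\mathrm{Im}\,z$, then $|H_t(z)|\le1/8$. To see this, let $S_t=\mathrm{Re}(-z\overline{X_t}Y_t)$. Then $S_0=\mathrm{Im}\,z\ge0$ and
$$S_{t+1}=S_t+a_t|zY_t|^2+b_t\,\mathrm{Re}(-z^2)\,|X_{t+1}|^2\ge S_t.$$
Hence $|X_{t+1}|^2\ge|X_t|^2+2a_tS_t\ge|X_t|^2$. It follows that $|H_t|\le|H_k|\le F_k/F_T\le1/8$.

(iii) If $t\le k$ and $\mathrm{Im}\,z>0$, Cauchy–Schwarz gives $|X_t-X_k|\le|z|\sqrt{TJ/\mathrm{Im}\,z}$. By (A.14),
$$|H_t(z)|\le\frac18+\frac{|z|}{\Lambda}\sqrt{\frac T{\mathrm{Im}\,z}} .$$

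**The bilinear bound.** Take $s=1$. We use the two-constants theorem [19]: if $H$ is holomorphic near the closure of a Jordan domain, with $|H|\le C$ throughout and $|H|\le\epsilon$ on a boundary arc, then $|H(z_0)|\le\epsilon^\varpi C^{1-\varpi}$. Here $\varpi>0$ is the harmonic measure of the arc at the interior point $z_0$.

Apply it to $H_T$ on the upper half-disc of radius $2$, with $z_0=i$ and the arc $[1/2,1]$. By (i), some $\sigma\in[1/2,1]$ has $|H_T(\sigma)|\ge c$, and so $|X_T(\sigma)|\ge c\Lambda$. Choose $|\beta|=1$ with $\beta X_T(\sigma)>0$. The corresponding run has
$$\mathrm{Err}(\theta_T)=\sigma|X_T(\sigma)|\ge cB^{-1/2}.$$

**Focusing the oscillations.** Take $s=B^{-1/3}\le T^{-1/6}$. For $0<\eta\le1/8$, define
$$w(z)=\frac1{\eta s\sqrt{2\pi}}\exp\Big(-\frac{(z-is)^2}{2\eta^2s^2}\Big),\qquad I_t=\int_{-1}^1H_t(\sigma)w(\sigma)\,d\sigma .$$
Note that
$$|w(x+iy)|=\frac1{\eta s\sqrt{2\pi}}\exp\Big(\frac{(y-s)^2-x^2}{2\eta^2s^2}\Big).$$
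Below, $o(1)$ refers to $T\to\infty$ with $\eta$ fixed, uniformly in the schedule and in $B$.

For $t=T$, shift the contour to $[-1+is,1+is]$. On the vertical sides, (i) bounds $|H_T|$ by $(1+2/s)\exp(16/s^2)$. Since $1/(2\eta^2)\ge32$, these sides contribute $o(1)$. The horizontal side equals
$$\mathbb E\big[H_T(is+\eta sZ)\,\mathbf 1\{|Z|\le1/(\eta s)\}\big],$$
where $Z$ is standard normal. We have
$$|H_T(is+\eta sZ)-\tfrac12|\le C\eta|Z|\exp(Z^2/8).$$
This follows from (i) and Cauchy's estimate when $\eta|Z|\le1/2$, and from (i) directly otherwise. Therefore $|I_T-1/2|\le C\eta+o(1)$.

For $t\le k$, use the polygonal contour
$$-1\ \to\ -1+i\ \to\ -s+is\ \to\ s+is\ \to\ 1+i\ \to\ 1 .$$
Bound (ii) applies on the three middle segments. The integral of $|w|$ is at most $1$ on the horizontal segment. On each diagonal it is at most
$$\frac{\sqrt2}{\eta s\sqrt{2\pi}}\int_s^\infty\exp\Big(\frac{s-2y}{2\eta^2s}\Big)dy\le\eta .$$
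On the two vertical segments, $|w|\le(\eta s)^{-1}\exp(-1/(2\eta^2s))$ once $s\le1/2$. By (iii), the integral of $|H_t|$ over them is at most $C(1+\sqrt T/\Lambda)\le Cs^{-4}$, so they contribute $o(1)$. Hence $|I_t|\le1/8+\eta+o(1)$.

Fix a small absolute $\eta$, and then take $T$ large. We obtain $\mathrm{Re}\,I_T\ge0.45$, and $|I_t|\le0.2$ for all $t\le k$. Moreover,
$$\int_{\mathbb R}|w(\sigma)|\exp(8\sigma^2/s^2)\,d\sigma=\frac{\exp(1/(2\eta^2))}{\sqrt{1-16\eta^2}}<K:=2\exp\Big(\frac1{2\eta^2}\Big).$$
A fine Riemann sum now gives finitely many nodes $\sigma_j\in[-1,1]$ and nonzero complex weights $w_j$ with
$$\mathrm{Re}\sum_jw_jH_t(\sigma_j)<\tfrac14\quad(t\le k),\qquad\mathrm{Re}\sum_jw_jH_T(\sigma_j)\ge\tfrac25,\qquad\sum_j|w_j|\exp(8\sigma_j^2/s^2)\le K.\tag{A.15}$$

**The hard game.** Set
$$M=\mathrm{diag}(\sigma_j),\qquad D=\frac\Lambda K,\qquad e_j=\sqrt{\frac{|w_j|}K},\qquad\beta_j=\frac{Dw_j}{e_jF_TP(\sigma_j)} .$$
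Then $\sum_je_j^2\exp(8\sigma_j^2/s^2)\le1$. Also $|\beta_j|\le e_j$, because $F_T|P|\ge\Lambda$. Start at $\theta_0=\mathrm{Re}\,\beta$ and $\psi_0=\mathrm{Re}(i\beta)$, and use the unconstrained game
$$\ell(\theta,\psi)=\langle\psi,M\theta\rangle+h\,\big(\langle e,\theta\rangle-D/4\big)_+,\qquad h=\min\Big\{1,\frac D{20\rho_k}\Big\}.$$
Here $\rho_k>0$ because $F_T>F_k$. The origin is a saddle point, and (2) holds.

Without the hinge, the run would satisfy $\langle e,\theta_t\rangle=D\,\mathrm{Re}\sum_jw_jH_t(\sigma_j)$. By (A.15), the hinge is therefore inactive at $\theta_0,\dots,\theta_k$. At a later step $t$, it adds to the outcome a multiple of $e$ with coefficient at most $a_th$ in absolute value. By linearity, (A.11) and (A.13), these additions change $\langle e,\theta_T\rangle$ by at most
$$h\rho_k\sum_je_j^2\exp(8\sigma_j^2/s^2)\le D/20 .$$
So $\langle e,\theta_T\rangle\ge7D/20$. Using (A.13) once more,
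$$\mathrm{Err}(\theta_T)\ge\ell(\theta_T,0)\ge\frac{hD}{10}\ge c\min\Big\{\Lambda,\frac{\Lambda^2}{\rho_k}\Big\}\ge c\min\big\{(1+sB)^{-1/2},\,s\big\}\ge cB^{-1/3}.\qquad∎$$

## A.5 Proof for Theorem 2

Let $m$ be as in Claim 3. If $\sum_{t<m}b_t^2\le1+20\log T$, then Cauchy–Schwarz lets us apply Claim 3 with $B=\sqrt{T(1+20\log T)}$. This gives both bounds.

Otherwise $m\ge1$ and $\sum_{r<m-1}b_r^2\ge20\log T$. Since $\rho_{m-1}>T^{-2}$, some $t^*\ge m-1$ has $a_{t^*}\ge T^{-3}$. Take $\theta\in\mathbb R$, $\psi=(\psi',\psi'')\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and the bilinear game $\ell=T^{-2}\theta\psi'$. Start at $\theta_0=\psi'_0=0$ and $\psi''_0=1$. With fresh independent uniform signs $\xi,\zeta$, let the minibatch return
$$p=T^{-2}\psi'+\xi|\psi''|,\qquad q=(T^{-2}\theta,\ i\zeta\psi'').$$
These estimates are unbiased and satisfy (2). The modulus $|\psi''_t|=\prod_{r<t}(1+b_r^2)^{1/2}$ is deterministic, and
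$$|\psi''_{t^*}|\ge\exp\Big(\tfrac14\sum_{r<m-1}b_r^2\Big)\ge T^5 .$$
By linearity,
$$\theta_T=-\sum_{t<T}\chi_t(T^{-2})\,a_t|\psi''_t|\,\xi_t .$$
Each $\chi_t(T^{-2})$ is at least $1/2$, by (A.11) and $Q_0\le T^2$. Conditioning on all signs except $\xi_{t^*}$ gives
$$\mathbb E|\theta_T|\ge\tfrac12a_{t^*}|\psi''_{t^*}|\ge T^2/2.$$
Hence $\mathbb E\,\mathrm{Err}(\theta_T)=T^{-2}\,\mathbb E|\theta_T|\ge1/2$, which implies both bounds. ∎
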